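\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf A Nonlinear Kotlarski Theorem for Bounded Independent Parameters in Structurally Nonidentifiable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a structurally non-identifiable ordinary differential equation (ODE) model, one individual's data cannot locate the parameters along a non-identifiable manifold. We ask what a population reveals when its $d$ parameters vary independently over bounded ranges, with no parametric form. We assume that two $C^2$ functions of the output are single crossing: the first has nonzero partial derivatives, and their Jacobian has nonzero $2\times2$ minors. Such functions exist near almost every point of a rational model in which each pair of parameters is locally identifiable given the others. We also assume that the true marginal laws are not extremely flat at their endpoints.
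We prove that, for every $d$, the joint law of the two functions and one corner of the support determine all $d$ marginal laws. For atomless marginals, an injectivity condition on the model determines the corner too. For a prevalent set of positive continuous densities, the only ambiguities are symmetries that act on each parameter separately. Finally, for smooth noise-free outputs, known ranges, $d\ge4$ and H\"older densities of order $\alpha\le1$ bounded below, the pointwise minimax rate from $n$ individuals is $n^{-\alpha/(2\alpha+d)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Mechanistic ODE models in epidemiology and pharmacology often have more parameters than their outputs can determine. A standard example is the susceptible--infectious (SI) model with known population size $N$ and unknown reporting rate $\rho$,
\begin{equation}\label{eq:SI}
I'=(\beta N-\gamma)I-\beta I^2,\qquad I(0)=I_0,\qquad y=\rho I .
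\end{equation}
Its four parameters enter the output only through $\beta N-\gamma$, $\beta/\rho$ and $\rho I_0$. \citet{WHL} construct MCMC methods that explore the level sets of such combinations. They point out that the posterior along these sets comes from the prior alone. Their examples use independent priors on bounded intervals, and they name hierarchical models as a direction for future work.

In a hierarchical model, the prior for one patient or outbreak is the distribution of parameters in the population, and one may hope to learn it. This is impossible for an unrestricted joint distribution, because mass can be moved along the level sets without changing the data. \citet{LA} showed through examples that parametric assumptions can restore identifiability. \citet{Jan} and \citet{Bro} give procedures for examining a specified parametric family. \citet{Cas} draw attention to the dependence on that family and compare fitted populations by nonparametric tests. Our question is whether independence can replace the parametric assumption.

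For linear maps the answer is classical. \citet{Kot} showed that the law of $(\theta_1+\theta_3,\theta_2+\theta_3)$ determines three independent laws up to a shift, provided their characteristic functions do not vanish. \citet{Rao} and \citet{SR} treat more summands, and \citet{Zen} use independence in unobservable linear systems. There are versions for group operations and maxima \citep{PR}, and for one factor that enters nonlinearly with additive errors \citep{SH}. Results for nonseparable models use several measurements that are independent given a latent variable, together with completeness \citep{HS} or moving supports \citep{DF}. The outputs of a nonlinear ODE generally have none of these forms, since every parameter acts on every measurement.

In this paper we prove a theorem of Kotlarski type that requires no additive, group or conditional independence structure. To our knowledge it is the first of this kind. The contributions are as follows. All concern independent bounded parameters under the single crossing condition of Assumption~\ref{ass:sc}, and a true law that satisfies the endpoint condition of Definition~\ref{def:tame}.
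(i) Two outputs and one corner of the support determine every marginal law. The laws may be discrete, singular or degenerate, and no endpoint condition is imposed on competing laws. For atomless laws we give a criterion that also determines the corner (Theorem~\ref{thm:main}).
(ii) For a prevalent set of positive continuous densities, the equivalent populations are exactly those obtained by coordinatewise symmetries (Theorem~\ref{thm:gen}).
(iii) We find the minimax rate for estimating a H\"older marginal density from two smooth noise-free outputs, for known ranges, densities bounded below and $d\ge4$ (Theorem~\ref{thm:rate}).
(iv) In pairwise identifiable rational ODE models the single crossing condition holds locally, and two noisy measurements per individual suffice for (i) (Corollary~\ref{cor:ode}).

The proof reads the marginals from the boundary of the support of the outputs. Support boundaries are also the source of identification in \citet{DF}. Here each boundary arc carries one marginal, distorted by the unknown endpoint behaviour of all the others. We show that a functional equation at two corners forces this distortion to be the same for all equivalent laws with the same ranges.
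Section~\ref{sec:pre} gives the setting, Section~\ref{sec:meth} the results and proofs, and Section~\ref{sec:case} three examples. Section~\ref{sec:dis} discusses limitations.

\section{Preliminary}\label{sec:pre}

Let $\Theta\subset\R^d$, $d\ge2$, be an open box, that is, a product of open intervals. Let $\xi:\Theta\to\R^q$ be a $C^2$ map that lists quantities observable for one individual. These may be identifiable combinations or values of the output. Its level sets $\mathcal M_c=\{\theta\in\Theta:\xi(\theta)=c\}$ are the non-identifiable manifolds. Appending functions of $\xi$ to the list changes nothing, and we write $F=(F_1,F_2)$ for two chosen components.

\begin{assumption}[Single crossing]\label{ass:sc}
At every point of $\Theta$, all $\partial_kF_1$ are nonzero and the ratios $r_k=\partial_kF_2/\partial_kF_1$ are pairwise distinct.
\end{assumption}

Since $\Theta$ is connected, we may reflect and relabel the parameters so that
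\[
\partial_kF_1>0,\qquad r_1<r_2<\dots<r_d\qquad\text{on }\Theta .
\]

A \emph{population law} is a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ with compact support in $\Theta$. Its \emph{box} $B=\prod_k[a_k,b_k]$ is the convex hull of its support. Its \emph{corner} is $a(\mu)=(a_1,\dots,a_d)$, the unique minimiser of $F_1$ on the support. We allow $a_k=b_k$, which describes a parameter shared by all individuals. Two population laws are \emph{equivalent} if their image measures satisfy $\xi_*\mu=\xi_*\nu$.

\begin{definition}\label{def:tame}
A population law is \emph{tame} if there is $\zeta\in(0,1)$ such that, for every $k$ and all small $x>0$,
\[
\min\bigl\{\mu_k([a_k,a_k+x]),\ \mu_k([b_k-x,b_k])\bigr\}\ge\exp(-x^{-\zeta}).
\]
\end{definition}

Uniform, beta, truncated normal, logit-normal and finitely supported marginals are tame. So is any marginal whose endpoint masses are bounded below by a power of $x$. The definition places no restriction away from the endpoints.

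Define the endpoint Laplace transforms
\[
L_k^-(\tau)=\int e^{-\tau(x-a_k)}\mu_k(dx),\qquad
L_k^+(\tau)=\int e^{-\tau(b_k-x)}\mu_k(dx).
\]
Taking $x=\tau^{-1/(1+\zeta)}$ in Definition~\ref{def:tame} gives, with $\kappa=\zeta/(1+\zeta)<1/2$,
\begin{equation}\label{eq:tame}
0\le-\log L_k^\pm(\tau)=O(\tau^\kappa)\qquad(\tau\to\infty).
\end{equation}
This is the only consequence of tameness that we use. Fix $\epsilon\in(0,\tfrac12-\kappa)$.

Throughout, $|\cdot|$ is the $\ell^1$ norm. The positive constants $c$ and $C$ may change from line to line. A tilde marks the quantities belonging to a second law $\nu$.

\section{Method}\label{sec:meth}

Assumption~\ref{ass:sc} is in force in Sections~\ref{sec:geo}--\ref{sec:rate}.

\subsection{Boundary geometry}\label{sec:geo}

For a compact box $B=\prod_k[a_k,b_k]\subset\Theta$, put
\[
e_j(s)=(b_1,\dots,b_{j-1},s,a_{j+1},\dots,a_d),\qquad E_j=e_j([a_j,b_j]).
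\]
The edges $E_1,\dots,E_d$ form a path $S(B)$, which we call the \emph{staircase}. Its vertices are $v_0=a$ and $v_j=e_j(b_j)$. Along it, $F_1$ increases strictly and takes every value that it takes on $B$. The first lemma shows that $F(S(B))$ is the lower boundary of $F(B)$, and that each point of this boundary has a single preimage in $B$.

\begin{lemma}\label{lem:stair}
Let $\theta\in B$ and $P\in S(B)$. If $F_1(\theta)=F_1(P)$, then $F_2(\theta)-F_2(P)\ge c|\theta-P|$. In all cases, $|\theta-P|\le C|F(\theta)-F(P)|$.
\end{lemma}

\begin{proof}
Suppose that $F_1(\theta)=F_1(P)$ and $\theta\ne P$. By monotonicity of $F_1$, there are indices with $\theta_k<P_k$ and $\theta_l>P_l$. The form of $P$ forces $k<l$. Raise $\theta_k$ and lower $\theta_l$, keeping $F_1$ fixed, until one of them reaches its value in $P$. Along this curve,
\[
dF_2=(r_k-r_l)\,\partial_kF_1\,d\theta_k\le-c\,(|d\theta_k|+|d\theta_l|).
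\]
At most $d$ such moves lead to $P$, which proves the first claim.

In general, choose $P^*\in S(B)$ with $F_1(P^*)=F_1(\theta)$. Then $|P-P^*|\le C|F_1(\theta)-F_1(P)|$. The first claim gives $|\theta-P^*|\le C|F_2(\theta)-F_2(P)|+C|P-P^*|$, and the second claim follows.
\end{proof}

\subsection{Laplace asymptotics at corners and edges}

Under \eqref{eq:tame}, a steep exponential weight concentrates on a region so small that the nonlinearity of $F$ is negligible.

\begin{lemma}\label{lem:loc}
Let $x=(x_k)$ have finitely many independent nonnegative components, whose Laplace transforms $L_k$ satisfy \eqref{eq:tame}. Suppose that $c\tau\le\lambda_k\le C\tau$, that $c\tau|x|\le H(x)\le\infty$, and that
\[
|H(x)-\lambda\cdot x|\le C\tau|x|^2+C\tau^\kappa|x|\qquad\text{when }|x|\le\tau^{-1/2}.
\]
Then $\mathbb E\,e^{-H(x)}=(1+O(\tau^{-\epsilon}))\prod_kL_k(\lambda_k)$ as $\tau\to\infty$, uniformly in $\lambda$ and $H$.
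\end{lemma}

\begin{proof}
Where $|x|\le\tau^{-1/2-\epsilon}$, we have $H-\lambda\cdot x=O(\tau^{-2\epsilon})$. Elsewhere, both $e^{-H}$ and $e^{-\lambda\cdot x}$ are at most $\exp(-c\tau^{1/2-\epsilon})$. On the other hand,
\[
\mathbb E\,e^{-\lambda\cdot x}=\prod_kL_k(\lambda_k)\ge\exp(-C\tau^\kappa).
\]
Since $\kappa<\tfrac12-\epsilon$, the relative contribution of the second region decays faster than any power of $\tau$.
\end{proof}

The next lemma is an asymptotic form of the functional equation behind the linear theory. Elimination by finite differences is a classical device there \citep{KLR}.

\begin{lemma}\label{lem:ridge}
Let $s_1,\dots,s_n$ be distinct real numbers. Let $R_1,\dots,R_n$ be continuous on $(0,\infty)$, with $R_i(\tau)=o(\tau)$ at infinity. Suppose that, for some small $\eta>0$,
\[
\sum_{i=1}^nR_i(\tau+s_iu)=O(\tau^{-\epsilon})\qquad\text{uniformly for }|u|\le\eta\tau .
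\]
Then each $R_i$ has a finite limit at infinity.
\end{lemma}

\begin{proof}
We treat $R_1$ and may assume $m=n-1\ge1$. For $i\ge2$, translating $(\tau,u)$ by $h_i=(s_i,-1)/(s_i-s_1)$ preserves $\tau+s_iu$ and increases $\tau+s_1u$ by one. Take successive differences with steps $th_2,\dots,th_n$, starting at $(\tau,0)$. This removes $R_2,\dots,R_n$ and gives, for some $\delta>0$,
\[
\Delta_t^mR_1(\tau)=O(\tau^{-\epsilon})\qquad\text{uniformly for }0\le t\le\delta\tau .
\]

We use the theorem of \citet{Whi}: if all $m$th differences of a continuous function within a compact interval are bounded by $A$, then on that interval it is within $C_mA$ of a polynomial of degree less than $m$. Put $T_l=(1+\delta/2)^l$. We obtain polynomials $Q_l$ with $R_1-Q_l=O(T_l^{-\epsilon})$ on $[T_l,(1+\delta)T_l]$.

Consecutive intervals overlap in a fixed proportion of their length. After rescaling by $T_l$, it follows that the coefficient of $\tau^i$ in $Q_{l+1}-Q_l$ is $O(T_l^{-i-\epsilon})$. Summing geometric series shows that $Q_l$ converges to a polynomial $Q$, and that the coefficient of $\tau^i$ in $Q-Q_l$ is $O(T_l^{-i-\epsilon})$. Hence $R_1=Q+O(\tau^{-\epsilon})$. Since $R_1=o(\tau)$, the polynomial $Q$ is constant.
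\end{proof}

\begin{lemma}\label{lem:corner}
Let $\mu$ and $\nu$ be population laws with $F_*\mu=F_*\nu$, and let $\mu$ satisfy \eqref{eq:tame}. Then $\nu$ satisfies \eqref{eq:tame}. Suppose also that either $a=\tilde a$, or no $\mu_k$ has an atom at $a_k$. Then, for every $k$, we have $r_k(a)=r_k(\tilde a)$, and
\[
\frac{\tilde L_k^-(\tau\,\partial_kF_1(\tilde a))}{L_k^-(\tau\,\partial_kF_1(a))}
\]
has a finite positive limit as $\tau\to\infty$. The same holds with $b,\tilde b,L^+,\tilde L^+$ in place of $a,\tilde a,L^-,\tilde L^-$.
\end{lemma}

\begin{proof}
The support of $F_*\mu$ has a unique point with least first coordinate, so $F(a)=F(\tilde a)$. Subtract this value from $F$. For $|u|\le\eta\tau$ with $\eta$ small, all partial derivatives of $H=\tau F_1+uF_2$ lie between $c\tau$ and $C\tau$ on a compact box containing both supports. Therefore
\[
\prod_k\tilde L_k^-(c\tau)\ge\int e^{-H}d\nu=\int e^{-H}d\mu\ge\prod_kL_k^-(C\tau).
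\]
Every factor is at most one, so each $\tilde L^-_k$ satisfies \eqref{eq:tame}.

Apply Lemma~\ref{lem:loc} to both integrals, using Taylor's formula at $a$ and at $\tilde a$. This gives
\begin{multline*}
\sum_k\log L_k^-\bigl(\partial_kF_1(a)(\tau+r_k(a)u)\bigr)\\
-\sum_k\log\tilde L_k^-\bigl(\partial_kF_1(\tilde a)(\tau+r_k(\tilde a)u)\bigr)=O(\tau^{-\epsilon}).
\end{multline*}
Group the terms with equal ratios and apply Lemma~\ref{lem:ridge}. If $r_k(a)$ is not among the $r_l(\tilde a)$, then $\log L_k^-$ has a finite limit, so $\mu_k$ has an atom at $a_k$. Thus, under either hypothesis, the two increasing lists of ratios coincide. Each group then consists of the two terms with the same index, and Lemma~\ref{lem:ridge} gives the stated limit. For the upper endpoints, replace $F(\theta)$ by $-F(-\theta)$.
\end{proof}

We now pass from corners to edges. Fix $j$ with $a_j<b_j$. The arc $F(E_j)$ is a graph over the first coordinate, with slope $r_j$. Let $\Gamma$ be any $C^2$ function on $\R$ whose graph contains it. For $k\ne j$, put
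\begin{gather*}
w_{jk}(s)=\bigl(|r_k-r_j|\,\partial_kF_1\bigr)(e_j(s))>0,\\
Z_\tau(s)=\prod_{k<j}L_k^+(\tau w_{jk}(s))\prod_{k>j}L_k^-(\tau w_{jk}(s)).
\end{gather*}

\begin{lemma}\label{lem:edge}
Let $\mu$ satisfy \eqref{eq:tame}, and let $U$ be a sufficiently small neighbourhood of $F(E_j)$. Let $N_\tau:\R\to(0,\infty)$ be such that $\log N_\tau$ has Lipschitz constant $O(\tau^\kappa)$. Then, as $\tau\to\infty$,
\begin{multline}\label{eq:edge}
\int_UN_\tau(y_1)\,e^{-\tau(y_2-\Gamma(y_1))}\,F_*\mu(dy)\\
=(1+o(1))\int N_\tau\bigl(F_1(e_j(s))\bigr)\,Z_\tau(s)\,\mu_j(ds).
\end{multline}
\end{lemma}

\begin{proof}
Condition on $\theta_j=s$. Put $x_k=b_k-\theta_k$ for $k<j$ and $x_k=\theta_k-a_k$ for $k>j$. Uniformly in $s\in[a_j,b_j]$, Taylor's formula gives
\[
F_2(\theta)-\Gamma(F_1(\theta))=\sum_{k\ne j}w_{jk}(s)x_k+O(|x|^2).
\]
If $F(\theta)\in U$, then $|x|$ is small by Lemma~\ref{lem:stair}, so this quantity is at least $c|x|$. Define
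\[
H=\tau\bigl(F_2(\theta)-\Gamma(F_1(\theta))\bigr)-\log N_\tau(F_1(\theta))+\log N_\tau\bigl(F_1(e_j(s))\bigr)
\]
when $F(\theta)\in U$, and $H=\infty$ otherwise. The two logarithms differ by $O(\tau^\kappa|x|)$. Hence Lemma~\ref{lem:loc} applies with $\lambda_k=\tau w_{jk}(s)$, uniformly in $s$. Integrating against $\mu_j$ proves \eqref{eq:edge}.
\end{proof}

\subsection{Identification of the population law}

Define
\[
J(\theta)=\Bigl(\xi,\ \frac{\partial_1\xi}{\partial_1F_1},\ \dots,\ \frac{\partial_d\xi}{\partial_dF_1}\Bigr)(\theta).
\]
This map records the observable quantities and the direction in which each parameter moves them.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:sc}, let $\mu$ be a tame population law. Let $\mathcal E$ be the set of all population laws equivalent to $\mu$.
\begin{enumerate}
\item[(i)] The map $\nu\mapsto a(\nu)$ is injective on $\mathcal E$, and its values lie in the single manifold $\mathcal M_{\xi(a(\mu))}$.
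\item[(ii)] If the marginals of $\mu$ are atomless, then $J(a(\nu))=J(a(\mu))$ for all $\nu\in\mathcal E$. If in addition $J$ is injective on $\Theta$, then $\mathcal E=\{\mu\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\nu\in\mathcal E$, the point $\xi(a(\nu))$ is the unique point of $\supp\xi_*\nu$ with least $F_1$ component. It therefore equals $\xi(a(\mu))$. Every member of $\mathcal E$ satisfies \eqref{eq:tame} by Lemma~\ref{lem:corner}. It remains to show that two equivalent laws $\mu,\nu$ that satisfy \eqref{eq:tame} and have the same corner are equal.

We first show that their boxes agree. Otherwise, let $j$ be the first index with $b_j\ne\tilde b_j$, say $b_j>\tilde b_j$. The vertex $v_j$ of $S(B)$ lies in $\supp\mu$ but not in $\supp\nu$. It also lies on the staircase of $\prod_k[a_k,\max(b_k,\tilde b_k)]$, a box that contains both supports. By Lemma~\ref{lem:stair}, no other point of this box has image $F(v_j)$. This contradicts $F(\supp\mu)=F(\supp\nu)$.

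Lemma~\ref{lem:corner} now applies at both corners, so every ratio $\tilde L_k^\pm(\tau)/L_k^\pm(\tau)$ has a finite positive limit. If $a_j=b_j$, then $\mu_j=\nu_j$ trivially, so fix $j$ with $a_j<b_j$. The functions $w_{jk}$ are the same for both laws and are bounded away from zero. Hence $\tilde Z_\tau(s)/Z_\tau(s)$ converges, uniformly in $s$, to a constant $K>0$.

Let $g$ be a positive Lipschitz function on $[a_j,b_j]$. Define
\[
N_\tau\bigl(F_1(e_j(s))\bigr)=g(s)/Z_\tau(s),
\]
and extend $N_\tau$ continuously to $\R$ by constants. Each function $\phi=-\log L_k^\pm$ is increasing and concave with $\phi(0)=0$. Thus $0\le\tau\phi'(\tau)\le\phi(\tau)=O(\tau^\kappa)$. Since the $w_{jk}$ are $C^1$ and positive, $\log N_\tau$ has Lipschitz constant $O(\tau^\kappa)$.

Apply Lemma~\ref{lem:edge} to both laws with the same $N_\tau$, $\Gamma$ and $U$. The left sides of \eqref{eq:edge} are equal, so letting $\tau\to\infty$ gives
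\[
\int g\,d\mu_j=K\int g\,d\nu_j .
\]
The choice $g=1$ gives $K=1$. Hence $\mu_j=\nu_j$.

(ii) Lemma~\ref{lem:corner} gives $r_k(a)=r_k(\tilde a)$. For a component $\xi_i$ and small $\eta>0$, the pair $(F_1,F_2+\eta\xi_i)$ is single crossing on an open box containing both supports. Its ratios are $r_k+\eta\,\partial_k\xi_i/\partial_kF_1$, in the same order. Applying the lemma to these pairs gives $J(a)=J(\tilde a)$. The last assertion follows from (i).
\end{proof}

We may take $\xi=F$, so two outputs suffice for any number of parameters. The corner cannot be omitted from (i). If $\xi$ is linear, every translation of $\mu$ along $\ker\xi$ that stays in $\Theta$ is equivalent to $\mu$. This is the shift in Kotlarski's theorem.

\subsection{Classification of equivalent populations}

A \emph{coordinatewise symmetry} on $B$ is a map $\psi(\theta)=(\psi_1(\theta_1),\dots,\psi_d(\theta_d))$ from $B$ into $\Theta$ such that each $\psi_k$ is an increasing diffeomorphism onto its image and $\xi\circ\psi=\xi$. It carries every population law on $B$ to an equivalent one. We show that, for most densities, there is no other source of ambiguity. No condition on $J$ is needed.

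We express ``most'' through prevalence \citep{HSY}. A Borel subset of a complete metric vector space is \emph{shy} if some compactly supported probability measure vanishes on all its translates. Countable unions of shy sets are shy. The complement of a shy set is dense and is called \emph{prevalent}.

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass:sc}, fix a compact box $B\subset\Theta$ with nonempty interior, and $m\in\{0,1,\dots,\infty\}$. There is a shy set $\mathcal N\subset\prod_kC^m[a_k,b_k]$ with the following property. Let $p=(p_1,\dots,p_d)\notin\mathcal N$ be strictly positive, and let $\mu_k$ have density proportional to $p_k$. Then a population law $\nu$ is equivalent to $\mu$ if and only if $\nu=\psi_*\mu$ for a coordinatewise symmetry $\psi$.
\end{theorem}

\begin{proof}
Let $p$ be positive and continuous, and let $\nu$ be equivalent to $\mu$.

\emph{Step 1: the edges have the same images.}
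Each $\tau L_k^\pm(\tau)$ has a finite positive limit. By Lemma~\ref{lem:corner}, so does each $\tau\tilde L_k^\pm(\tau)$. In particular, $\nu_k$ has no endpoint atoms, and $\tilde a_k<\tilde b_k$.

Let $P$ be either a vertex of $S(\tilde B)$, or a point $\tilde e_j(s)$ where $s$ is the left end of a gap in $\supp\nu_j$. In the second case $\tilde a_j<s<\tilde b_j$, so $P$ is not a vertex. In both cases $P\in\supp\nu$. By Lemma~\ref{lem:stair}, $F(P)$ is the lowest point of $F(\supp\nu)=F(B)$ on its vertical line. Thus $F(P)\in F(S(B))$.

For some $j\in\{0,\dots,d\}$, the points $\theta\in\supp\nu$ near $P$ satisfy $\theta_k\le P_k$ for $k\le j$ and $\theta_k\ge P_k$ for $k>j$. Choose $r$ strictly between $r_j(P)$ and $r_{j+1}(P)$, where $r_0=-\infty$ and $r_{d+1}=\infty$. For these points,
\[
(F_2-rF_1)(\theta)-(F_2-rF_1)(P)\ge c\,|F(\theta)-F(P)| .
\]
By Lemma~\ref{lem:stair}, their images make up all of $F(B)$ near $F(P)$. So $F(P)$ is not an interior point of a regular $C^1$ arc in $F(B)$. It must be one of the $d+1$ points $F(v_i)$.

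The map $F$ is injective on $S(\tilde B)$, which already has $d+1$ vertices. Hence there are no gaps. The two staircases then have the same image, and $F(\tilde E_j)=F(E_j)$ for all $j$.

\emph{Step 2: a formula for $\nu$.}
Define $\psi_j:[a_j,b_j]\to[\tilde a_j,\tilde b_j]$ by $F_1(\tilde e_j(\psi_j(s)))=F_1(e_j(s))$. Apply Lemma~\ref{lem:edge} to both laws with $N_\tau=\tau^{d-1}g$, where $\log g$ is an arbitrary Lipschitz function. It shows that $\psi_j$ carries $\mu_j/\prod_{k\ne j}w_{jk}$ to a constant multiple of $\nu_j/\prod_{k\ne j}\tilde w_{jk}$. Thus, for some $K>0$,
\[
\nu=\psi_*(W\mu),\qquad
W(\theta)=K\prod_j\prod_{k\ne j}\frac{\tilde w_{jk}(\psi_j(\theta_j))}{w_{jk}(\theta_j)} .
\]
Both $\psi$ and $W$ depend only on $z=(\tilde a,\tilde b,K)$. The possible values of $z$ lie in the locally compact set $\mathcal Z\subset\R^{2d+1}$ defined by $\tilde B\subset\Theta$, $\tilde a_k<\tilde b_k$, $K>0$ and $F(\tilde E_j)=F(E_j)$. This set does not depend on $p$. Since $F$ is $C^2$ and $\partial_jF_1>0$, both $\psi$ and $W$ are locally Lipschitz in $z$, uniformly on $B$. Equivalence of $\mu$ and $\nu$ gives
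\begin{equation}\label{eq:T}
T_\varphi(z;p):=\int_B\bigl[\varphi(\xi(\theta))-W(\theta)\,\varphi(\xi(\psi(\theta)))\bigr]\prod_kp_k(\theta_k)\,d\theta=0
\end{equation}
for all smooth $\varphi$.

\emph{Step 3: the exceptional densities are shy.}
Fix $z_0\in\mathcal Z$ for which $\xi\circ\psi\ne\xi$, and put $M=2d+2$. Choose interior points $\theta^1,\dots,\theta^M$ of $B$ at which $\xi\circ\psi\ne\xi$. For $I=(i_1,\dots,i_d)$, let $\theta^I=(\theta_1^{i_1},\dots,\theta_d^{i_d})$. For almost every choice of the points,
\[
\xi(\theta^i)\notin\{\xi(\theta^I),\ \xi(\psi(\theta^I))\}\qquad\text{whenever }I\ne(i,\dots,i).
\]
Indeed, if $i_k\ne i$, then the variable $\theta^i_k$ occurs only on the left, and $F_1$ is strictly increasing in it.

Choose smooth functions $\varphi_i$ equal to one near $\xi(\theta^i)$, and equal to zero near the other $\xi(\theta^I)$ and near all $\xi(\psi(\theta^I))$. Choose smooth bumps $\omega_{ki}$ of integral one, supported sufficiently close to $\theta_k^i$. For all $z$ in a compact neighbourhood $V$ of $z_0$ in $\mathcal Z$,
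\[
T_{\varphi_i}(z;\omega_{1i_1},\dots,\omega_{di_d})=\mathbf 1\{i_1=\dots=i_d=i\}.
\]
A diagonal subtensor forces the zero set of a multilinear map to have large codimension, as in \citet{KMZ}. We need a version of this fact in which $z$ varies.

For any $p$ and any $t\in\R^{dM}$, put $p_k^t=p_k+\sum_it_{ki}\omega_{ki}$. Then
\begin{equation}\label{eq:poly}
T_{\varphi_i}(z;p^t)=t_{1i}t_{2i}\cdots t_{di}+Q_i(t),\qquad i=1,\dots,M,
\end{equation}
where $\deg Q_i<d$. The vector $y=y(z)$ of coefficients of the $Q_i$ is Lipschitz on $V$. The leading forms in \eqref{eq:poly} define a complex cone of dimension $dM-M$. So for every $y$, the common zero set of these polynomials has dimension at most $dM-M$.

The real algebraic set of all pairs $(y,t)$ at which they vanish is a finite union of smooth manifolds, on each of which the projection to $y$ has constant rank \citep[Chapter~9]{BCR}. By the constant rank theorem, each manifold is covered by countably many pieces on which $t$ is a Lipschitz function of $y$ and at most $dM-M$ further coordinates. Hence the $t$ for which \eqref{eq:poly} vanishes for some $z\in V$ lie in countably many Lipschitz images of subsets of $\R^{2d+1+dM-M}=\R^{dM-1}$. They form a null set.

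The set $\mathcal N_V$ of those $p$ for which some $z\in V$ has $T_{\varphi_i}(z;p)=0$ for all $i$ is closed. We have shown that it meets every translate of the span of the bumps in a null set, so it is shy. Countably many neighbourhoods $V$ cover the values of $z$ with $\xi\circ\psi\ne\xi$. Let $\mathcal N$ be the union of the corresponding sets $\mathcal N_V$.

If $p\notin\mathcal N$, then \eqref{eq:T} forces $\psi$ to be a coordinatewise symmetry. The laws $\nu$ and $\psi_*\mu$ are then equivalent to $\mu$ and have the same corner. They are equal by Theorem~\ref{thm:main}(i). The converse is immediate.
\end{proof}

\subsection{Estimating the marginal densities}\label{sec:rate}

Fix a known compact box $B\subset\Theta$ with nonempty interior. Fix also $\alpha\in(0,1]$, $\Lambda>0$ and $0<p_*<\min_k(b_k-a_k)^{-1}$. Let $\mathcal H$ be the class of product probability densities on $B$ with
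\[
p_k\ge p_*,\qquad |p_k(s)-p_k(s')|\le\Lambda|s-s'|^\alpha .
\]

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass:sc}, let $F$ be $C^\infty$ and $d\ge4$. Fix $j$ and $s_0\in(a_j,b_j)$. For estimators based on $n$ independent copies of $F(\theta)$, and all large $n$,
\[
c\,n^{-\alpha/(2\alpha+d)}\le\inf_{\widehat p}\ \sup_{p\in\mathcal H}\ \mathbb E\,|\widehat p-p_j(s_0)|\le C\,n^{-\alpha/(2\alpha+d)} .
\]
\end{theorem}

\begin{proof}
Put $h=n^{-1/(2\alpha+d)}$.

\emph{Upper bound.}
For $s\in[a_j,b_j]$, let $D(s)=\{\theta\in B:|F(\theta)-F(e_j(s))|\le h\}$. Membership of this set is observable. It has diameter $O(h)$ by Lemma~\ref{lem:stair}, and volume at least $ch^d$ because $F$ is Lipschitz. Let $\widehat g(s)$ be the fraction of individuals in $D(s)$, divided by the volume of $D(s)$.

As an estimator of the joint density at $e_j(s)$, it has bias $O(h^\alpha)$ and variance $O(1/(nh^d))$, uniformly in $s$ and $p$. That joint density is $Kp_j(s)$, where $p_*^{d-1}\le K\le C$ and $K$ does not depend on $s$. The integral $\int\widehat g$ estimates $K$ with mean absolute error $O(h^\alpha)$. Hence
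\[
\widehat p=\widehat g(s_0)\Big/\max\Bigl\{p_*^{d-1},\int_{a_j}^{b_j}\widehat g(s)\,ds\Bigr\}
\]
has mean absolute error $O(h^\alpha)$.

\emph{Lower bound.}
Choose $\omega\in C_c^\infty(-1,1)$ with $\omega^{(d-2)}(0)\ne0$. Put
\[
A(s)=\delta h^{\alpha+d-2}\omega((s-s_0)/h),\qquad u=A^{(d-2)} .
\]
For small fixed $\delta>0$, the uniform density on $B$ and its product with $1+u(\theta_j)$ both belong to $\mathcal H$. Their $j$th marginals differ by $ch^\alpha$ at $s_0$. Let $f$ and $f_u$ be the densities of the images under $F$ of $d\theta$ and $u(\theta_j)\,d\theta$, as given by the coarea formula. By the two-point method \citep[Theorem~2.2]{Tsy}, it suffices to prove the $\chi^2$ bound
\begin{equation}\label{eq:chi}
\int_{\{f>0\}} f_u^2/f\le Ch^{2\alpha+d}.
\end{equation}

Consider a face of $B$ on which $\theta_j$ and two other coordinates $\theta_k,\theta_l$ are free. Single crossing provides a smooth vector field $X=\partial_j+X_k\partial_k+X_l\partial_l$ with $XF=0$. For smooth $g,\varphi$ and $G\in C_c^\infty(a_j,b_j)$, the divergence theorem on this face gives
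\[
\int G'(\theta_j)\,g\,\varphi(F)=-\int G(\theta_j)\operatorname{div}(gX)\,\varphi(F)+\int_{\partial}G(\theta_j)\,g\,(X\cdot\mathbf n)\,\varphi(F).
\]
The boundary terms lie on faces of one lower dimension, on which $\theta_j$ is still free. Starting from $B$, we can apply this identity $d-2$ times. The result is
\begin{equation}\label{eq:faces}
f_u(y)\,dy=\sum_\Phi F_*\bigl(A(\theta_j)\,g_\Phi\,\mathrm{vol}_\Phi\bigr).
\end{equation}
Here $\Phi$ runs over the faces of dimension at least two on which $\theta_j$ is free, and the smooth functions $g_\Phi$ do not depend on $h$.

On any two-dimensional coordinate rectangle, the level sets of $F_1$ are connected and $F_2$ is strictly monotone along them. So $F$ is injective there, with Jacobian bounded away from zero. Each $F_*\mathrm{vol}_\Phi$ therefore has a bounded density, and $|f_u|\le Ch^{\alpha+d-2}$. We also have $|f_u|\le Ch^\alpha f$. Combining these bounds with \eqref{eq:faces} gives
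\begin{equation}\label{eq:chi2}
\int\frac{f_u^2}{f}\le Ch^{2\alpha+d-2}\sum_\Phi\int_{\Phi\cap\{|\theta_j-s_0|\le h\}}\min\Bigl\{1,\frac{h^{d-2}}{f(F(\theta))}\Bigr\}\,d\mathrm{vol}_\Phi .
\end{equation}

On a given face $\Phi$, choose a free coordinate $k\ne j$ and put $t=\min(\theta_k-a_k,b_k-\theta_k)$. We claim that $f(F(\theta))\ge ct^{d-2}$ in the region of integration. Move each of the $d-2$ coordinates other than $j,k$ by at most $\eta t$, staying in its range. By the implicit function theorem, changes of size $O(\eta t)$ in $\theta_j$ and $\theta_k$ restore the value of $F$. For small fixed $\eta$ and small $h$, the resulting point is in $B$. Thus the fibre through $\theta$ contains a graph over a set of volume at least $ct^{d-2}$, and the coarea formula proves the claim.

Since $d\ge4$, each integral in \eqref{eq:chi2} is at most
\[
Ch\int_0^\infty\min\{1,(h/t)^{d-2}\}\,dt\le Ch^2 .
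\]
This proves \eqref{eq:chi}.
\end{proof}

The rate is the usual one for estimating an unrestricted $d$-variate H\"older density from direct observations. In this sense, independence makes up for the $d-2$ unobserved dimensions.

\subsection{Application to rational ODE models}

Consider a rational ODE model with a rational map $\xi$ of identifiable combinations. Call it \emph{pairwise identifiable} if, for all $k\ne l$, the vectors $\partial_k\xi$ and $\partial_l\xi$ are linearly independent at almost every point. This says that any two parameters are locally identifiable when the others are known.

\begin{corollary}\label{cor:ode}
\begin{enumerate}
\item[(i)] In a pairwise identifiable model, almost every $\theta^*$ lies in an open box $\Theta$ on which two linear combinations of $\xi$ are single crossing.
\item[(ii)] Let a scalar output $y(t;\theta)$ be analytic for $t\in[0,T]$ and $\theta$ near $\theta^*$. Suppose that the sensitivities $\partial_ky(\cdot\,;\theta^*)$ are pairwise linearly independent. For almost every $(t_1,t_2)\in[0,T]^2$, the map $F=(y(t_1;\cdot),y(t_2;\cdot))$ is single crossing on an open box $\Theta\ni\theta^*$. On this box, Theorems~\ref{thm:main} and~\ref{thm:gen} with $\xi=F$ remain valid when each individual yields only $Y=F(\theta)+\sigma Z$. Here $Z\sim\mathcal N(0,I_2)$ is independent of $\theta$, and $\sigma$ is unknown.
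\item[(iii)] Let the model be pairwise identifiable, with $\xi$ of generic rank $d-1$. Then exactly one of the following holds.
\begin{enumerate}
\item[(a)] Almost every point lies in an open box in which every tame population law with atomless marginals is equivalent only to itself.
\item[(b)] Almost every point lies in an open box on which $\xi$ is annihilated by a nowhere vanishing field $\sum_kX_k(\theta_k)\partial_k$. Every population law in this box is equivalent to another one.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Almost every linear map $\R^q\to\R^2$ sends the pairwise independent vectors $\partial_k\xi(\theta^*)$ to pairwise independent vectors with nonzero first components. These conditions persist near $\theta^*$.

(ii) The derivatives $\partial_kF_1(\theta^*)$ and the $2\times2$ minors of $DF(\theta^*)$ are analytic in $(t_1,t_2)$, and none vanishes identically. This proves single crossing. Since $F(\theta)$ is bounded,
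\[
\sigma^2=\lim_{\tau\to\infty}2\tau^{-2}\log\mathbb E\,e^{\tau Y_1}.
\]
Dividing the characteristic function of $Y$ by that of $\sigma Z$ then recovers $F_*\mu$.

(iii) The rational map that records $\xi$ and the lines spanned by the $\partial_k\xi$ has generic rank $d$ or $d-1$. In the first case, $J$ is injective near almost every point, and Theorem~\ref{thm:main}(ii) gives (a).

In the second case, work in a small box about a generic point. Let $X$ be an analytic field spanning $\ker D\xi$, with each component either identically zero or nowhere zero. At least three components are nonzero, by pairwise identifiability. The lines are constant along $X$, so $X(\partial_k\xi)$ is a multiple of $\partial_k\xi$. Differentiating $X\xi=0$ shows that $\partial_kX$ is a combination of $X$ and the $k$th basis vector. Thus there are functions $g_k$ with $\partial_kX_l=g_kX_l$ for $l\ne k$.

Given $k\ne k'$, choose $l\notin\{k,k'\}$ with $X_l\ne0$. Then $g_k=\partial_k\log|X_l|$ and $g_{k'}=\partial_{k'}\log|X_l|$, so $\partial_{k'}g_k=\partial_kg_{k'}$. Hence $g=\nabla G$ for some function $G$, and the $l$th component of $e^{-G}X$ depends on $\theta_l$ alone. For small times, the flow of this field consists of coordinatewise symmetries that move the corner. This gives (b), which is incompatible with (a).
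\end{proof}

\section{Case Studies}\label{sec:case}

In the first two examples, single crossing holds on the whole positive orthant. The parameter ranges may therefore be arbitrarily wide and need not be known.

\subsection{SI Model}

For \eqref{eq:SI}, write $(c_1,c_2,c_3)=(\beta N-\gamma,\ \beta/\rho,\ \rho I_0)$ and take
\[
F_1=c_1+\log c_2+2\log c_3,\qquad F_2=\log c_2+4\log c_3 .
\]
In the order $(\beta,\rho,\gamma,I_0)$, the partial derivatives of $F_1$ are $N+1/\beta$, $1/\rho$, $-1$ and $2/I_0$. The ratios are
\[
\frac1{1+N\beta},\qquad3,\qquad0,\qquad2 .
\]
They are distinct. The first determines $\beta$, and then $(c_1,c_2,c_3)$ determines the other parameters. So $J$ is injective. By Theorem~\ref{thm:main}, the law of the three combinations across outbreaks determines every tame population law with atomless marginals. In particular it determines the distribution of the reporting rate, although no single outbreak determines its own reporting rate.

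\subsection{Two-Compartment Model}

Consider a unit dose with elimination from both compartments,
\[
x_1'=-(k_{01}+k_{21})x_1+k_{12}x_2,\qquad x_2'=k_{21}x_1-(k_{02}+k_{12})x_2,
\]
with $x(0)=(1,0)$ and $y=x_1$. The identifiable combinations are $c_1=k_{01}+k_{21}$, $c_2=k_{02}+k_{12}$ and $c_3=k_{12}k_{21}$. The same parameters occur in sums and in a product, so taking logarithms does not give a linear problem.

Take $F_1=c_1+c_2+\log c_3$ and $F_2=c_1-c_2$. All partial derivatives of $F_1$ are positive. In the order $(k_{02},k_{12},k_{21},k_{01})$, the ratios are
\[
-1<-\frac{k_{12}}{1+k_{12}}<\frac{k_{21}}{1+k_{21}}<1 .
\]
They determine $k_{12}$ and $k_{21}$, and $F$ then determines $k_{01}$ and $k_{02}$. Thus the law of $F$ alone determines every tame population law with atomless marginals. In the setting of Theorem~\ref{thm:rate}, the minimax rate for Lipschitz marginal densities is $n^{-1/6}$.

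\subsection{HIV Model}

The HIV example of \citet{WHL} uses $\xi=(\lambda N/c,c,\rho,\beta,\delta)$. Here $\lambda$ and $N$ occur only through their product, so the model is not pairwise identifiable. The conclusion of Theorem~\ref{thm:main}(i) fails as well. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair binary digits. For any set $A$ of positive integers, put
\[
\log\lambda=\sum_{i\in A}2^{-i}\varepsilon_i,\qquad
\log N=\sum_{i\notin A}2^{-i}\varepsilon_i ,
\]
and fix tame laws for the other parameters. These uncountably many population laws are tame and have the same corner. They are all equivalent, since $\log(\lambda N)$ is always uniform on $[0,1]$. A condition that separates pairs of parameters is therefore needed.

\section{Discussion}\label{sec:dis}

The samplers of \citet{WHL} explore a distribution along each non-identifiable manifold that the modeller supplies through the prior. Under the hypotheses of Theorem~\ref{thm:main}(ii), including injectivity of $J$, population data determine this distribution without a parametric family. When $J$ is not injective, Theorem~\ref{thm:main}(i) still reduces the ambiguity in $d$ unknown laws to the position of one point on one manifold.

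The results have several limitations. Independence is essential and is a substantive modelling assumption. It must hold in the chosen parametrisation. The proofs use bounded supports, so they do not cover untruncated log-normal populations. We do not know whether tameness can be removed. For flatter endpoints, the quadratic error in Lemma~\ref{lem:loc} is no longer negligible.

For a general pairwise identifiable model, single crossing is established only locally, and both the true and the competing law must lie in the resulting box. We have not shown that pairwise identifiability is necessary in every model. Finally, measurement noise is covered by the identification results but not by Theorem~\ref{thm:rate}. Gaussian noise blurs the boundary of the support, and we expect estimation at a fixed noise level to be much slower.

\end{document}
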